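# On the set of moment bounds for which the maxent distribution exists when no constraint is stabilizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishwar and Moulin showed that the maximum entropy (maxent) density exists under finitely many strictly feasible moment inequalities if the measurement functions are bounded below and one of them is stable. The possible behavior without stability is determined here in the following setting. Fix any finite, strictly feasible system of moment inequalities that keeps the entropy bounded above. Suppose that its measurement functions are bounded below and affinely independent, and that their sum is not stable. Add $k$ nonnegative measurement functions whose bounds range over a compact set $T\subset(0,\infty)^k$ of strictly feasible values. The functions that arise as the entropy loss of the enlarged problem are exactly the upper semicontinuous functions from $T$ to $[0,K)$, where $K$ is an explicit constant of the original system. Consequently, the sets of bounds at which the maxent density exists are exactly the $G_\delta$ subsets of $T$. The added functions can be chosen entire if the original system has one constraint or satisfies a mild growth condition. For example, there are two real-analytic constraints on the line for which, as one bound runs over $[1,2]$, the maxent density exists exactly when that bound is irrational. Analogous examples are given for equality constraints and, with one measurement function unbounded below, for densities on the unit interval.

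## I. Introduction

Suppose that a prior distribution is to be selected by maximizing differential entropy subject to upper bounds on some moments. The bounds usually come from measurements and are known only approximately. One would therefore like to know how the existence of a maximizer depends on them. It is natural to hope that existence persists under small changes of the bounds, or holds for most bounds, at least when the measurement functions are smooth.

Ishwar and Moulin [1] gave a condition under which this question does not arise. They call $\psi$ *stable* if $e^{-\lambda\psi}$ is integrable for every $\lambda>0$. They prove that, among constraints whose measurement functions are bounded below, one stable constraint guarantees existence. Their proof estimates the *entropy loss*, the amount by which the entropy of the limit of a maximizing sequence falls short of the supremum. If $L\le \mathbb E_\pi[\psi]\le u$ on the feasible set, the loss is at most $\lambda(u-L)$, and stability allows $\lambda$ to tend to zero.

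We show how far this argument can be improved when stability fails. Optimizing the estimate gives a constant $K>0$. When further constraints are added, the loss stays strictly below $K$, and it is upper semicontinuous in their bounds. Our main result is that, on compact sets of positive, strictly feasible bounds, *there is no other restriction*. This holds for every finite system that satisfies the three assumptions of Section II and has $K>0$. For $K>0$, then, no result that is uniform in the added measurement functions can guarantee existence on a dense set, on a set of positive measure, or near a bound where existence is known.

Failure of existence at individual bounds is well understood. The limit of maximizing sequences goes back to Topsøe [2] and Csiszár [3], and entropy loss on countable alphabets was studied by Harremoës and Topsøe [4]. Léonard [5] accounts for nonattainment by a singular component of the solution of an extended problem. Csiszár and Matúš [6] characterize attainment at a given moment vector through the dual problem. These works analyze a given problem at a given bound, whereas we ask which dependences on the bound can occur. For polynomial equality constraints, Junk [7] and Hauck, Levermore and Tits [8] describe the moment vectors without a maximizer as a union of cones. Our examples show that a hyperplane section of the corresponding set can be very irregular for analytic measurement functions.

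The closest quantitative result known to us is due to Shirokov [9, Proposition 4]. For quantum states under one energy bound, he shows that the largest entropy jump along a convergent sequence is the analogue of $K$. That result concerns a single number and arbitrary sequences. Ours concerns a whole function, maximizing sequences, and any finite number of constraints. Realization theorems in a similar spirit are known for the pressure function in thermodynamic formalism [10], [11]. The pressure is a convex optimal value, while the loss prescribed here can be discontinuous on a dense set. We know of no earlier description of the possible loss functions or existence sets.

Section II contains the definitions and the problem statement. Section III states the results. All proofs are in the appendices.

## II. Background and problem statement

**Notation.** Sets and functions are Lebesgue measurable. The volume of $A$ is $|A|$, its indicator is $1_A$, and $\|\cdot\|$ is the Euclidean norm. Vector inequalities, strict or not, are coordinatewise, and $\mathbf 1=(1,\dots,1)$. All probability density functions (pdfs) live on a closed set $S\subseteq\mathbb R^d$ of positive volume. We write $h(\pi)=-\int\pi\ln\pi$, with $h(\pi)=-\infty$ whenever $\int\pi\ln^+\pi=\infty$. For a class $\mathcal F$ of pdfs, $h(\mathcal F)=\sup_{\pi\in\mathcal F}h(\pi)$. Cross-entropy is denoted by $D(\cdot\|\cdot)$. A real function on $\mathbb R^d$ is *entire* if it extends holomorphically to $\mathbb C^d$. A $G_\delta$ set is a countable intersection of open sets.

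Given measurement functions $\phi=(\phi_1,\dots,\phi_m):S\to\mathbb R^m$ and bounds $u\in\mathbb R^m$, let
$$\Omega(u):=\{\text{pdf }\pi:\ \mathbb E_\pi[\phi]\le u\}.$$
Such a class is *strictly feasible* if some pdf satisfies all its inequalities strictly. Our assumptions are the following.

- **(A1)** Each $\phi_\gamma$ is bounded below, and $1,\phi_1,\dots,\phi_m$ are linearly independent modulo null sets.
- **(A2)** $\Omega(u)$ is strictly feasible.
- **(A3)** $h(\Omega(u))<\infty$.

**Definition 2.1 (Stable function).** A function $\psi$ is stable on $S$ if $\int_S e^{-\lambda\psi}<\infty$ for all $\lambda>0$. For $S=\mathbb R^d$ this is the definition in [1].

**Definition 2.2 (Center and entropy loss [2], [4]).** Let $h(\mathcal F)$ be finite. The *center* of $\mathcal F$, if it exists, is the pdf $\pi^*$ to which every sequence $\pi_j\in\mathcal F$ with $h(\pi_j)\to h(\mathcal F)$ converges in $\mathcal L^1$. The *entropy loss* of $\mathcal F$ is $h(\mathcal F)-h(\pi^*)$.

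**Definition 2.3 (Loss constant).** Let $\Lambda:=\{\nu\in[0,\infty)^m:\int_S e^{-\nu\cdot\phi}<\infty\}$ and
$$K:=\inf_{\nu\in\Lambda}\Big(\nu\cdot u-\operatorname*{ess\,inf}_S\,\nu\cdot\phi\Big).\tag{2.1}$$

Thus $K$ is the estimate $\lambda(u-L)$ of [1], optimized over nonnegative combinations of the measurement functions. For $m=1$ it equals $(\inf\Lambda)(u-\operatorname{ess\,inf}\phi)$.

Now let $f=(f_1,\dots,f_k)$ be further real-valued measurement functions that are bounded below, and put
$$\Omega_f(u,t):=\{\pi\in\Omega(u):\ \mathbb E_\pi[f]\le t\}.\tag{2.2}$$
The vector $u$ stays fixed. Let $U_f$ be the open set of $t\in\mathbb R^k$ for which this class is strictly feasible. For $t\in U_f$ the center exists and belongs to the class (Proposition B.1). We denote the loss by $\Delta_f(t)$. The maxent pdf in $\Omega_f(u,t)$ exists if and only if $\Delta_f(t)=0$. Our goal is to determine which functions $\Delta_f$ are possible.

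## III. Characterization of the entropy loss and of the existence set

The first theorem lists the restrictions on the loss. It is proved in Appendix B by standard duality and the estimate of [1].

**Theorem 3.1 (Restrictions on the loss).** *Assume (A1)–(A3). Then $0\le K<\infty$, and $K=0$ if and only if $\phi_1+\dots+\phi_m$ is stable on $S$. For every $f$ bounded below, $\Delta_f$ is upper semicontinuous on $U_f$. If $K=0$, then $\Delta_f=0$ on $U_f$. If $K>0$, then $0\le\Delta_f<K$ on $U_f$.*

The main result is the converse, proved in Appendices C and D. Its last assertion uses the condition

- **(E)** $m=1$, or $\int_S\|\phi(x)\|e^{-\|x\|^2}\,dx<\infty$.

**Theorem 3.2 (Every admissible loss occurs).** *Assume (A1)–(A3) and $K>0$. Let $k\ge1$, let $T\subset(0,\infty)^k$ be nonempty and compact, and let $g:T\to[0,K)$ be upper semicontinuous. Then there are nonnegative real-valued functions $f_1,\dots,f_k$ such that $T\subset U_f$ and*
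$$\Delta_f(t)=g(t)\quad\text{for every }t\in T.$$
*If (E) holds, the $f_i$ can be taken to be squares of entire functions.*

**Corollary 3.3 (Existence sets).** *Assume (A1)–(A3) and $K>0$, and let $T$ be as above. For $G\subseteq T$ the following are equivalent.*

1. *There is a nonnegative $f$ with $T\subset U_f$ such that, for $t\in T$, the class $\Omega_f(u,t)$ has a maxent pdf exactly when $t\in G$.*
2. *$G$ is a $G_\delta$ set.*

*Under (E), the equivalence remains true if $f$ is required to be entire.*

**Remark 3.1.** Take $S=\mathbb R$, $\phi(x)=\ln(1+x^2)$ and $u=3$. Then $\Lambda=(1/2,\infty)$ and $K=3/2$. On $[1,2]$ let $g(p/q)=1/q$ for fractions in lowest terms, and let $g=0$ at the irrationals. This function is upper semicontinuous. Hence there is an entire $f\ge0$ such that, for $1\le t\le2$, the constraints
$$\mathbb E[\ln(1+X^2)]\le3,\qquad \mathbb E[f(X)]\le t$$
admit a maxent pdf if and only if $t$ is irrational. At $t=p/q$ the loss is exactly $1/q$. Other choices of $f$ make the existence set in $[1,2]$ empty, a single point, a Cantor set, or the set of Liouville numbers. It cannot be the set of rationals, which is not a $G_\delta$ set.

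**Remark 3.2.** Both the optimal value $h(\Omega_f(u,t))$ and the center, as an element of $\mathcal L^1$, are continuous on $U_f$. The center always has exponential form (Proposition B.1). The irregularity lies in the entropy and the moments of the center.

**Remark 3.3.** Entire functions cannot in general be replaced by polynomials. For $d=k=1$, a nonnegative polynomial $f$ is either constant or stable, so $\Delta_f$ is constant on $U_f$. Note also that the results concern compact sets of bounds $t$ with $u$ fixed. They do not classify the joint dependence on $(u,t)$.

The same examples apply to equality constraints.

**Corollary 3.4 (Equality constraints).** *Let $m=1$ in Theorem 3.2. The entire function $f$ can be chosen so that, for each $t\in T$, the supremum of $h$ subject to $\mathbb E_\pi[\phi]=u$ and $\mathbb E_\pi[f]=t$ equals $h(\Omega_f(u,t))$, and the following are equivalent.*

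1. *This supremum is attained.*
2. *Some pdf proportional to $e^{-\lambda\cdot(\phi,f)}$ on $S$, with $\lambda\in\mathbb R^{k+1}$, has moment vector $(u,t)$.*
3. *$g(t)=0$.*

Thus any $G_\delta$ subset of $T$ is the trace on $\{u\}\times T$ of the set of means of a full exponential family with $k+1$ parameters.

The other existence result of [1] for moment inequalities assumes a support of finite volume and measurement functions that are bounded below. Dropping the lower bound for one function already permits arbitrary $G_\delta$ sets.

**Corollary 3.5 (Finite-volume support).** *Let $u>0$, let $T\subset(0,\infty)^k$ be nonempty and compact, and let $G\subseteq T$ be a $G_\delta$ set. There is a real-analytic $f:(0,1]\to[0,\infty)^k$ with the following property. For every $t\in T$, the supremum of $h$ over pdfs on $[0,1]$ satisfying*
$$\mathbb E[\ln X]\le-u,\qquad\mathbb E[f(X)]\le t$$
*is finite, and it is attained if and only if $t\in G$.*

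The corollaries are proved in Appendix E.

We close with an outline of the construction. When $K>0$, there are sets of volume about $e^R$ on which $\phi$ is of order $R$. Placing mass of order $1/R$ on such a set uses a fixed part of the moment bounds and gains a fixed amount of entropy, yet leaves no trace in the $\mathcal L^1$ limit. This familiar mechanism (see, e.g., [9]) is the source of the loss.

To control the loss for all $t$ at once, we distribute the values of $f/R$ on these sets so that the optimal Lagrange multipliers lie on a paraboloid. Along the paraboloid, the contribution of one set to the moments of the center is a Gaussian convolution of width of order $R^{-1/2}$. Its contribution to the normalizing constant is only $O(1/R)$. One set can therefore lower the loss by approximately a prescribed positive continuous function, while hardly moving the correspondence between multipliers and bounds. A sequence of such steps decreases the loss to $g$.

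## Appendix A. Preliminaries

By adding constants to the measurement functions and to their bounds, we assume from now on that $\phi\ge0$ and $f\ge0$. We use the following standard facts.

**Fact A.1.** Let $\Phi:S\to\mathbb R^r$ and $\lambda\in\mathbb R^r$ satisfy $Z(\lambda):=\int_Se^{-\lambda\cdot\Phi}<\infty$, and let $\pi_\lambda:=e^{-\lambda\cdot\Phi}/Z(\lambda)$. If $\mathbb E_\pi\|\Phi\|<\infty$, then
$$h(\pi)=\ln Z(\lambda)+\lambda\cdot\mathbb E_\pi[\Phi]-D(\pi\|\pi_\lambda).\tag{A.1}$$
Cross-entropy is lower semicontinuous under $\mathcal L^1$ convergence, and $D(\pi\|\pi')\ge\frac12\|\pi-\pi'\|_{\mathcal L^1}^2$.

**Fact A.2** [12]. A finite concave function on an open convex subset of $\mathbb R^r$ is continuous and has a supergradient at every point. Its supergradients are locally bounded. A limit of supergradients at points $v_j\to v$, with $v$ in the set, is a supergradient at $v$.

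**Fact A.3.** A set in $\mathbb R^d$ has bounded subsets of every volume smaller than its own. If $0<|A|<\infty$ and $\rho$ is a Borel measure of total mass $|A|$ on a cube, some measurable map carries Lebesgue measure on $A$ to $\rho$.

**Fact A.4 (Poincaré–Miranda** [13]**).** Let $\tau:[a_-,a_+]^k\to\mathbb R^k$ be continuous and let $t\in\mathbb R^k$. Suppose that, for each coordinate $l$, we have $\tau_l\le t_l$ on the face $\theta_l=a_-$ and $\tau_l\ge t_l$ on the face $\theta_l=a_+$. Then $\tau$ takes the value $t$.

**Fact A.5** [14]. A feasible linear program $\max\{c\cdot s:s\ge0,\ Ns\le y\}$ with finite value has, after slack variables are introduced, a basis that is both primal and dual feasible. The corresponding basic solution is optimal.

## Appendix B. Restrictions on the entropy loss

The representation of the center in the next proposition is known in greater generality [3], [5], [6]. We include the short proof.

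**Proposition B.1.** *Let $\Phi:S\to[0,\infty)^r$, let $\mathcal F_v=\{\pi:\mathbb E_\pi[\Phi]\le v\}$ and $H(v)=h(\mathcal F_v)$, and let $U$ be the set of strictly feasible $v$. Suppose that $H<\infty$ at some point of $U$. Then $H$ is finite, concave and continuous on $U$. If $\lambda$ is a supergradient at $v\in U$, then $\lambda\ge0$ and $Z(\lambda)<\infty$, and $\pi_\lambda$ is the center of $\mathcal F_v$ and belongs to it. On $U$, the center is $\mathcal L^1$-continuous and the loss is upper semicontinuous.*

*Proof.* The set $U$ is open and convex. Restrict a strictly feasible pdf $\pi$ to $\{\|x\|\le j,\ \pi\le j\}$ and normalize. For large $j$ this gives a feasible pdf of finite entropy, so $H>-\infty$ on $U$. The function $H$ is concave and nondecreasing. Being finite at one point of the open set $U$, it is finite on all of $U$, and Fact A.2 applies. Monotonicity gives $\lambda\ge0$.

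If $\pi$ has finite moments, then $\mathbb E_\pi[\Phi]+\delta\mathbf 1\in U$ for every $\delta>0$. The supergradient inequality therefore yields
$$h(\pi)-\lambda\cdot\mathbb E_\pi[\Phi]\le H(v)-\lambda\cdot v.$$
Take $\pi$ proportional to $e^{-\lambda\cdot\Phi}$ on $\{\|x\|\le j,\ \|\Phi\|\le j\}$ and let $j\to\infty$. This gives $\ln Z(\lambda)\le H(v)-\lambda\cdot v$. By (A.1), equality holds, and
$$D(\pi\|\pi_\lambda)\le H(v)-h(\pi)\qquad(\pi\in\mathcal F_v).$$
Hence $\pi_\lambda$ is the center. It is feasible by Fatou's lemma, and the loss equals $\lambda\cdot v-\mathbb E_{\pi_\lambda}[\lambda\cdot\Phi]$.

Let $v_j\to v$ in $U$, with supergradients $\lambda_j$. Every subsequence has a further subsequence along which $\lambda_j$ converges to a supergradient $\lambda$ at $v$. Along it,
$$\ln Z(\lambda_j)=H(v_j)-\lambda_j\cdot v_j\to\ln Z(\lambda),$$
so $\pi_{\lambda_j}\to\pi_\lambda$ pointwise, and hence in $\mathcal L^1$. Fatou's lemma gives $\liminf\mathbb E_{\pi_{\lambda_j}}[\lambda_j\cdot\Phi]\ge\mathbb E_{\pi_\lambda}[\lambda\cdot\Phi]$. Both continuity assertions follow. ∎

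*Proof of Theorem 3.1.* Proposition B.1 with $\Phi=\phi$ shows that $\Lambda\ne\emptyset$. By (A2) and $\phi\ge0$, there is $c>0$ such that
$$c\|\nu\|\le\nu\cdot u-\operatorname{ess\,inf}\nu\cdot\phi\le\|u\|\,\|\nu\|\qquad(\nu\ge0).\tag{B.1}$$
Thus $0\le K<\infty$, and $K=0$ exactly when $\inf_\Lambda\|\nu\|=0$. Increasing the coordinates of an element of $\Lambda$ keeps it in $\Lambda$. So $K=0$ exactly when $\delta\mathbf 1\in\Lambda$ for all $\delta>0$, which is the stability of the sum.

Proposition B.1 with $\Phi=(\phi,f)$ gives upper semicontinuity. Fix $t\in U_f$, a maximizing sequence $\pi_j$, and the center $\pi^*$. For $\nu\in\Lambda$ let $\pi_\nu$ be the pdf proportional to $e^{-\nu\cdot\phi}$. As in [1], the inequality $D(\pi^*\|\pi_\nu)\le\liminf D(\pi_j\|\pi_\nu)$ and (A.1) give
$$\Delta_f(t)\le\nu\cdot(u-\mathbb E_{\pi^*}[\phi]).$$
Since $\pi^*>0$ on $S$, (A1) implies that $\nu\mapsto\mathbb E_{\pi^*}|\nu\cdot(\phi-\mathbb E_{\pi^*}[\phi])|$ is a norm. Consequently, for some $c'>0$,
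$$\mathbb E_{\pi^*}[\nu\cdot\phi]-\operatorname{ess\,inf}\nu\cdot\phi\ \ge\ \tfrac12\mathbb E_{\pi^*}\big|\nu\cdot(\phi-\mathbb E_{\pi^*}[\phi])\big|\ \ge\ c'\|\nu\|.$$
It follows that $0\le\Delta_f(t)\le K-c'\inf_\Lambda\|\nu\|$, which proves the remaining assertions. ∎

## Appendix C. Escape vectors

In this appendix and the next, (A1)–(A3) hold and $K>0$.

**Definition C.1 (Escape vector).** A nonzero $n\in[0,\infty)^m$ is an *escape vector* if there are numbers $R_j\to\infty$ and sets $Y_j\subseteq S$ with
$$\sup_{Y_j}\|\phi/R_j-n\|\to0,\qquad\liminf_j R_j^{-1}\ln|Y_j|\ge1.$$

If $n$ is an escape vector and $c\ge1$, then so is $cn$, as one sees by replacing $R_j$ with $R_j/c$.

**Proposition C.1.** *If $\nu\in(0,\infty)^m\setminus\Lambda$, then some escape vector $n$ satisfies $\nu\cdot n=1$.*

*Proof.* Let $S_j=\{x\in S:j\le\nu\cdot\phi(x)<j+1\}$. Each $S_j$ has finite volume, because $\phi$ is bounded on it and $\Lambda\neq\emptyset$. Since $\sum_je^{-j}|S_j|=\infty$, we have $|S_j|\ge e^j/j^2$ for infinitely many $j$. The set $\phi(S_j)$ is covered by $O(j^m)$ unit cubes. For each of these $j$, one cube therefore has a preimage $Y_j\subseteq S_j$ of volume at least $e^{j-O(\ln j)}$. Along a subsequence, the centers of these cubes divided by $j$ converge to a vector $n\ge0$ with $\nu\cdot n=1$. Take $R_j=j$. ∎

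Since $K>0$, some $\delta\mathbf 1$ with $\delta>0$ lies outside $\Lambda$, so escape vectors exist. Let $\mathcal C$ be the convex hull of the essential range of $\phi$. Then $\inf_{b\in\mathcal C}\nu\cdot b=\operatorname{ess\,inf}\nu\cdot\phi$. By (A1), $\mathcal C$ has nonempty interior, and this interior is dense in $\mathcal C$.

**Proposition C.2.** *Let $0<\kappa<K$. There are a nonempty set $I\subseteq\{1,\dots,m\}$, escape vectors $n_i$ and numbers $s_i^0>0$ for $i\in I$, a point $b\in\mathcal C$, and a vector $\nu\in\mathbb R^m$ such that:*

1. *the matrix $(n_{i\gamma})_{i,\gamma\in I}$ is invertible;*
2. *$\nu_\gamma>0$ for $\gamma\in I$, $\nu_\gamma=0$ for $\gamma\notin I$, and $\nu\cdot n_i=1$ for all $i\in I$;*
3. *$b+\sum_is_i^0n_i$ equals $u$ in the coordinates in $I$ and is strictly less than $u$ in the others;*
4. *$\sum_is_i^0>\kappa$.*

*Proof.* Let $\mathcal N$ be the convex hull of the escape vectors. We first claim that $\mathcal C+\kappa\mathcal N$ meets $\{y:y<u\}$. If not, separation gives a nonzero $\xi\ge0$ with
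$$\kappa\,\xi\cdot n\ge\xi\cdot u-\operatorname{ess\,inf}\xi\cdot\phi\qquad(n\in\mathcal N).$$
The right side is positive by (B.1), and we scale $\xi$ so that it equals $\kappa$. For $\delta>0$, every escape vector then satisfies $(\xi+\delta\mathbf 1)\cdot n>1$. Hence $\xi+\delta\mathbf 1\in\Lambda$ by Proposition C.1. This gives $K\le\kappa+\delta\,\mathbf 1\cdot u$, which is false for small $\delta$. The claim is proved.

After slightly enlarging the coefficients, we thus have $b\in\mathcal C$, escape vectors $n_1,\dots,n_q$ and $s\ge0$ with $b+\sum s_jn_j<u$ and $\sum s_j>\kappa$. Consider the program
$$\max\Big\{\sum_jc_js_j:\ s\ge0,\ \sum_js_jn_j\le u-b\Big\}.$$
Its value is finite, because the $n_j$ are nonnegative and nonzero. The value exceeds $\kappa$ when $c\in(0,1)^q$ is close to $\mathbf 1$, and this remains true when $b$ is moved slightly.

For a basis, let $I$ be the set of rows whose slack variables are nonbasic. The basis contains $|I|$ of the columns $n_j$, and their restrictions to $I$ form an invertible matrix. Each basic variable is a nonzero linear form in $u-b$. The dual vector $\nu$ vanishes off $I$ and solves $\nu\cdot n_j=c_j$ for the basic columns, so each $\nu_\gamma$ with $\gamma\in I$ is a nonzero linear form in $c$. There are finitely many bases. We can therefore choose $c$, and $b$ in the interior of $\mathcal C$, so that none of these forms vanishes and the value still exceeds $\kappa$.

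Take the basis given by Fact A.5. All its basic variables, and all $\nu_\gamma$ with $\gamma\in I$, are strictly positive. The set $I$ is nonempty because the value is positive. Replace each basic column $n_j$ by the escape vector $n_j/c_j$ and its variable $s_j$ by $c_js_j$, and index these by $I$. Properties 1–4 follow. ∎

## Appendix D. Proof of Theorem 3.2

### 1) The multipliers

The function $g$ attains its maximum on $T$. Apply Proposition C.2 with $\max g<\kappa<K$, and put
$$\psi:=\nu\cdot\phi,\qquad\kappa_0:=\sum_is_i^0,\qquad p_i:=s_i^0/\kappa_0.$$
For $y\in\mathbb R^m$ define the numbers $s_i(y)$, $i\in I$, by requiring that
$$w(y):=y+\sum_is_i(y)n_i$$
agree with $u$ in the coordinates in $I$. These maps are affine, $s_i(b)=s_i^0$, and
$$\bar s(y):=\sum_is_i(y)=\nu\cdot(u-y).\tag{D.1}$$

Choose $0<a_-<a_+$ with $T\subset(\kappa_0a_-,\kappa_0a_+)^k$. Let $\Theta=[a_-,a_+]^k$, $\Theta'=[a_-/2,2a_+]^k$ and $\theta^+=3a_+\mathbf 1$. For $\varepsilon>0$ define on $\Theta'$
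$$\sigma(\theta)=1-\frac\varepsilon2\|\theta^+-\theta\|^2,\qquad\mu(\theta)=\varepsilon(\theta^+-\theta),\qquad\ell(\theta)=\sigma(\theta)-\mu(\theta)\cdot\theta.$$
Since $\mu=\nabla\sigma$,
$$\ell(\theta)+\mu(\theta)\cdot\eta=\sigma(\eta)+\frac\varepsilon2\|\eta-\theta\|^2.\tag{D.2}$$
We have $\mu\ge\varepsilon a_+\mathbf 1$, and $\sigma,\ell\to1$ uniformly as $\varepsilon\to0$. The number $\varepsilon$ will be fixed in Proposition D.2. It is always small enough that $\frac12\le\ell\le\sigma<1$ on $\Theta'$.

We look for $f$ in the form $F^2$, where $F:\mathbb R^d\to\mathbb R^k$. Squares and square roots of vectors are taken coordinatewise. For $\theta\in\Theta$ let
$$V_\theta[F]:=(1,\phi,F^2)\exp\{-\ell(\theta)\psi-\mu(\theta)\cdot F^2\}.$$
Put $\omega:=1+\|\phi\|e^{-\psi/2}$ and $\|J\|_\omega:=\int_S\omega\|J\|$. The maps $y\mapsto(1,y^2)e^{-\mu(\theta)\cdot y^2}$ have uniformly bounded derivatives on $\mathbb R^k$. Hence there is a constant $C_0$, depending on $\varepsilon$, such that pointwise on $S$
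$$\|V_\theta[F]-V_\theta[F']\|\le C_0\,\omega\,\|F-F'\|\qquad(\theta\in\Theta).\tag{D.3}$$
Under (E) we have $\int_S\omega e^{-\|x\|^2}<\infty$. For $m=1$ this is because $\omega$ is bounded.

Call a subset of $S$ *tame* if it is bounded and $\phi$ is bounded on it. Call $F$ *admissible* if it is bounded on tame sets, $\sup_{\theta\in\Theta}\|V_\theta[F]\|$ is integrable over $S$, and, when (E) holds, $F$ is entire. For such $F$ define continuous functions $Z>0$, $P$, $Q$ and $\tau$ on $\Theta$ by
$$\int_SV_\theta[F]=Z(\theta)\,\big(1,P(\theta),Q(\theta)\big),\qquad\tau(\theta)=Q(\theta)+\bar s(P(\theta))\,\theta.\tag{D.4}$$
For the final $F$, the loss at the bound $\tau(\theta)$ will turn out to be $\sigma(\theta)\bar s(P(\theta))$.

### 2) Smoothing and the initial function

We keep $F$ entire by Gaussian convolutions, following the method of Whitney [15]. Let $N_\beta$ be the pdf proportional to $e^{-\beta\|\cdot\|^2}$, on $\mathbb R^d$ or $\mathbb R^k$ as appropriate.

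**Proposition D.1.** *Assume (E). Let $J:\mathbb R^d\to\mathbb R^k$ be bounded and vanish outside a tame set, and let $\delta>0$. There is an entire $\tilde J$ with $\|\tilde J-J\|_\omega<\delta$. If $J$ vanishes on $\{\|x\|\le3r\}$ for some $r>0$, we can also have $\|\tilde J(z)\|<\delta$ for all $z\in\mathbb C^d$ with $\|z\|\le r$.*

*Proof.* The function $N_\beta*J$ is entire and tends to $J$ almost everywhere as $\beta\to\infty$. Let $J$ vanish outside the ball of radius $r_0$. For $\|x\|\ge2r_0$, $\|y\|\le r_0$ and $\beta\ge8$,
$$N_\beta(x-y)\le2^{d/2}N_{\beta/2}(x-y)\,e^{-\|x\|^2}.$$
Also $\|N_\beta*J\|\le\sup\|J\|$ on $\mathbb R^d$. So $\|N_\beta*J\|$ is bounded by a fixed multiple of $e^{-\|x\|^2}$, and dominated convergence gives the first assertion.

If $\|z\|\le r$ and $\|y\|\ge3r$, then $\operatorname{Re}\sum_l(z_l-y_l)^2\ge3r^2$. Hence $\|N_\beta*J(z)\|=O(\beta^{d/2}e^{-3\beta r^2})$, which gives the second assertion. ∎

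When (E) fails, we put $\tilde J:=J$. In both cases, (D.3) shows that $F+\tilde J$ is admissible whenever $F$ is.

**Proposition D.2.** *For a suitable $\varepsilon>0$ there is an admissible $F_0$ whose functions (D.4) satisfy, on $\Theta$:*

1. *$\sigma\,s_i(P)/p_i>\max g$ for all $i\in I$;*
2. *$w(P)_\gamma<u_\gamma$ for all $\gamma\notin I$;*
3. *for each $l$, the $l$th coordinate of $\tau$ is less than $\min_Tt_l$ when $\theta_l=a_-$, and greater than $\max_Tt_l$ when $\theta_l=a_+$.*

*Proof.* These strict inequalities hold when $P,Q,\sigma$ are replaced by the constants $b,0,1$, in which case $\tau=\kappa_0\theta$. It suffices to bring $P,Q,\sigma$ uniformly close to these constants.

Write $b=\sum_j\alpha_jy_j$ as a convex combination, with positive weights, of distinct points of the essential range of $\phi$. Choose disjoint bounded sets $B_j\subseteq\{\|\phi-y_j\|<\delta\}$ whose volumes are positive and proportional to $\alpha_je^{\nu\cdot y_j}$. Their union $B$ is tame. For small $\delta$, the mean of $\phi$ under the pdf proportional to $1_Be^{-\psi}$ is as close to $b$ as we wish. Fix $B$. Then fix $\varepsilon$ so small that $\sigma$ is close to $1$ and the mean under the pdf proportional to $1_Be^{-\ell(\theta)\psi}$ is still close to $b$ for all $\theta$.

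Let $\chi=1+\|x\|^2$ if (E) holds. Otherwise let $\chi=1+\|x\|^2+\|\phi\|$, with $\phi=0$ off $S$. In either case $\omega e^{-\chi}$ is integrable over $S$. For $F^C:=C\chi\mathbf 1$ we have
$$\sup_\theta\|V_\theta[F^C]\|\le C_1\,\omega\exp\{-\varepsilon a_+C^2\chi^2/2\},$$
with $C_1$ independent of $C$. Thus $F^C$ is admissible for large $C$, and the integral of the left side tends to zero as $C\to\infty$. With $J=-F^C1_B$ it follows that, uniformly in $\theta$,
$$\int_SV_\theta[F^C+J]\to\int_B(1,\phi,0)\,e^{-\ell(\theta)\psi}.$$
Take $F_0=F^C+\tilde J$, with $C$ large and $\|\tilde J-J\|_\omega$ small, and use (D.3). ∎

### 3) The basic step

**Proposition D.3.** *Let $F$ be admissible, let $i\in I$, let $a:\Theta\to(0,\infty)$ be continuous, and let $\delta,r>0$. There are an admissible $F'$, a number $R>r$, a tame set $A\subseteq\{\|x\|>3r\}$ and a map $\eta:A\to\Theta'$ with the following properties.*

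1. *On $\Theta$, the functions (D.4) of $F$ and $F'$ satisfy*
$$|Z'-Z|<\delta,\qquad\|P'-P-a\,n_i\|<\delta,\qquad\|Q'-Q-a\,\theta\|<\delta.$$
2. *$F'=\hat F+\zeta$, where $\hat F=\sqrt{R\eta}$ on $A$, $\hat F=F$ off $A$, and $\|\zeta\|_\omega<\delta$. Under (E), $\|F'-F\|<\delta$ on the complex ball of radius $r$. Otherwise $\zeta=0$.*
3. *$\|\phi/R-n_i\|<\delta$ on $A$. For every $\theta\in\Theta$, the set $A(\theta):=\{x\in A:\|\eta(x)-\theta\|<\delta\}$ has volume at least $e^{R(\sigma(\theta)-\delta)}$.*

*Proof.* Take $R_j,Y_j$ from Definition C.1 for $n_i$. Since $\nu\cdot n_i=1$, we have $\psi/R_j\to1$ uniformly on $Y_j$. Split $Y_j$ into $O(R_j^2)$ pieces, on each of which $\psi$ varies by at most $1/R_j$. Replace $Y_j$ by a piece of largest volume, and $R_j$ by a value of $\psi$ on that piece. The properties in Definition C.1 are preserved, and now also $\sup_{Y_j}|\psi-R_j|\to0$. We drop the index $j$ and let $R\to\infty$ along this sequence.

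Let $\alpha$ be a positive continuous extension of $aZ$ from $\Theta$ to $\Theta'$. Define a measure on $\Theta'$ by
$$\rho_R(d\eta)=R^{-1}N_{\varepsilon R/2}(0)\,\alpha(\eta)\,e^{R\sigma(\eta)}\,d\eta.$$
We have $\max_{\Theta'}\sigma<1$, and $N_{\varepsilon R/2}(0)$ is a constant times $R^{k/2}$. So for large $R$ the mass of $\rho_R$ is less than the volume of $Y\cap\{\|x\|>3r\}$. By Fact A.3 there are a bounded subset $A$ of this set and a map $\eta:A\to\Theta'$ that carries Lebesgue measure to $\rho_R$. The set $A$ is tame.

Uniformly on $A$ and in $\theta\in\Theta$,
$$V_\theta[\hat F]=\big((0,n_i,\eta)+o(1)\big)\,R\,e^{-R(\ell(\theta)+\mu(\theta)\cdot\eta)}.$$
By (D.2),
$$R\,e^{-R(\ell(\theta)+\mu(\theta)\cdot\eta)}\,\rho_R(d\eta)=\alpha(\eta)\,N_{\varepsilon R/2}(\eta-\theta)\,d\eta.$$
Since $\Theta$ lies in the interior of $\Theta'$, it follows that, uniformly on $\Theta$,
$$\int_AV_\theta[\hat F]\to a(\theta)Z(\theta)\,(0,n_i,\theta).$$
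The contribution that has been replaced, $\int_AV_\theta[F]$, tends to zero uniformly. Indeed, $F$ is admissible and $A\subseteq\{\psi>R-1\}$ for large $R$. Thus $\hat F$ satisfies the inequalities in property 1 for large $R$.

For large $R$, the volume of $A(\theta)$ is at least the $\rho_R$-measure of the ball of radius $1/R$ about $\theta$. This is at least $e^{R\sigma(\theta)-O(\ln R)}$, uniformly in $\theta$. So property 3 holds for large $R$.

Fix such an $R$. The function $J=\hat F-F$ is bounded and vanishes off $A$. Put $F'=F+\tilde J$. By Proposition D.1 and (D.3), a sufficiently accurate $\tilde J$ gives properties 1 and 2. ∎

### 4) The iteration

Attach the index $j$ to the functions (D.4) of $F_j$. Choose $0<\delta_0<\min Z_0$ so small that two conditions hold. First, $\sigma s_i(P_0)/p_i>\max g+\delta_0$ on $\Theta$ for all $i\in I$. Second, properties 2 and 3 of Proposition D.2 survive uniform perturbations of $w(P_0)$ and $\tau_0$ of size at most $\delta_0$.

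Extend $g$ by zero to $\mathbb R^k$. It remains bounded and upper semicontinuous. For $j\ge1$ let
$$g_j(t):=\delta_02^{-j}+\sup_{t'\in\mathbb R^k}\big(g(t')-j\|t-t'\|\big).$$
Then $g_j$ is $j$-Lipschitz, $g_j\to g$ pointwise, and $g_j-g_{j+1}\ge\delta_02^{-j-1}$.

We construct $F_j$ in round $j$. Suppose that $F_{j-1}$ is admissible and that the continuous functions
$$a_i:=s_i(P_{j-1})-p_i\,g_j(\tau_{j-1})/\sigma,\qquad i\in I,\tag{D.5}$$
are positive on $\Theta$. This is true for $j=1$. Apply Proposition D.3 successively, once for each $i\in I$ with $a=a_i$, and call the result $F_j$.

If there were no errors, these steps would add $\sum_ia_in_i$ to $P$ and $(\sum_ia_i)\theta$ to $Q$. This would lower $s_i(P)$ by $a_i$ and leave $Z$, $w(P)$ and $\tau$ unchanged. We can therefore take the tolerances so small that, on $\Theta$,
$$|Z_j-Z_{j-1}|,\ \ \|w(P_j)-w(P_{j-1})\|,\ \ \|\tau_j-\tau_{j-1}\|\ \le\ \delta_02^{-j},\tag{D.6}$$
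$$\big|\sigma s_i(P_j)/p_i-g_j(\tau_j)\big|<\delta_02^{-j-1}\qquad(i\in I).\tag{D.7}$$
By (D.7), the functions (D.5) for round $j+1$ are positive, so the construction continues.

Number all the applications of Proposition D.3 consecutively by $l=1,2,\dots$, and denote their outputs by $R_l,A_l,\eta_l,\zeta_l$. In step $l$ we also require that $\delta\le2^{-l}$, that $r\ge l$, and that the ball of radius $r$ contain $A_1,\dots,A_{l-1}$. The sets $A_l$ are then disjoint, and $R_l\to\infty$.

### 5) Passage to the limit

Under (E), the $F_j$ converge locally uniformly on $\mathbb C^d$ to an entire function $F$. Otherwise they are eventually constant at each point, and $F$ denotes their limit. Put $f:=F^2$ and $\Phi:=(\phi,f)$.

By (D.6), $Z_j$, $w(P_j)$ and $\tau_j$ converge uniformly. The limit $Z$ of $Z_j$ is positive, and the limit $\tau$ of $\tau_j$ is continuous. Since
$$|g_j(\tau_j)-g_j(\tau)|\le j\,\delta_02^{-j},$$
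(D.7) shows that $s_i(P_j)\to p_i\,g(\tau)/\sigma$ pointwise. Hence $P_j=w(P_j)-\sum_is_i(P_j)n_i$ and $Q_j=\tau_j-\bar s(P_j)\theta$ converge pointwise to finite limits $P$ and $Q$. These satisfy
$$s_i(P)=p_i\,g(\tau)/\sigma\ge0,\qquad w(P)\le u,\qquad\tau=Q+\bar s(P)\,\theta.\tag{D.8}$$
The choice of $\delta_0$ and Fact A.4 give
$$T\subseteq\tau(\Theta).\tag{D.9}$$

We must check that $Z,P,Q$ are the integrals belonging to $F$. Let $W_j$ be the union of the sets $A_l$, and $\zeta^*_j$ the sum of the functions $\|\zeta_l\|$, over all steps after round $j$. Then $W_j\downarrow\emptyset$, $\|\zeta_0^*\|_\omega\le1$ and $\|\zeta_j^*\|_\omega\to0$. Because the $A_l$ are disjoint,
$$\begin{aligned}\|F-F_j\|&\le\zeta_j^*&&\text{off }W_j,\\ \|F_j-F_0\|&\le\zeta_0^*&&\text{on }W_j,\\ \|F-\sqrt{R_l\eta_l}\|&\le\zeta_0^*&&\text{on }A_l.\end{aligned}\tag{D.10}$$
Fix $\theta$. By (D.3) and (D.10),
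$$\int_{W_j}\|V_\theta[F_j]\|\le\int_{W_j}\big(\|V_\theta[F_0]\|+C_0\,\omega\,\zeta_0^*\big)\to0,$$
$$\int_{S\setminus W_j}\|V_\theta[F_j]-V_\theta[F]\|\le C_0\|\zeta_j^*\|_\omega\to0.$$
The coordinates of $V_\theta[F]$ are nonnegative, so monotone convergence on the sets $S\setminus W_j$ gives
$$\int_SV_\theta[F]=\lim_j\int_SV_\theta[F_j]=Z(\theta)\big(1,P(\theta),Q(\theta)\big).$$
Thus
$$\pi_\theta:=Z(\theta)^{-1}\exp\{-\ell(\theta)\psi-\mu(\theta)\cdot f\}$$
is a pdf that is positive on $S$ and has moment vector $(P(\theta),Q(\theta))$. Its entropy is finite by (A.1).

Finally, let $A_l^*(\theta):=A_l(\theta)\cap\{\zeta_0^*\le1\}$. Since $\omega\ge1$, the part removed from $A_l(\theta)$ has volume at most $1$. On $A_l^*(\theta)$, (D.10) gives $f=R_l\eta_l+O(\sqrt{R_l})$. Hence, for every $\theta\in\Theta$ and $i\in I$, as $l\to\infty$ through the steps that use the index $i$,
$$\sup_{A_l^*(\theta)}\|\Phi/R_l-(n_i,\theta)\|\to0,\qquad\liminf R_l^{-1}\ln|A_l^*(\theta)|\ge\sigma(\theta).\tag{D.11}$$

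### 6) Computation of the loss

We first note that
$$\xi\cdot\Phi\text{ is a.e. constant on }S\text{ only if }\xi=0.\tag{D.12}$$
Indeed, if it is constant, (D.11) gives $\xi\cdot(n_i,\theta)=0$ for all $\theta\in\Theta$. So the last $k$ coordinates of $\xi$ vanish, and then (A1) gives $\xi=0$.

Fix $t\in T$. By (D.9), choose $\theta$ with $\tau(\theta)=t$. We omit the argument $\theta$ and write $v=(u,t)$, $s_i=s_i(P)$ and $\bar s=\bar s(P)$. By (D.8),
$$(P,Q)\le(P,Q)+\sum_is_i\,(n_i,\theta)=(w(P),t)\le v,\qquad\sigma\bar s=g(t).\tag{D.13}$$

*Strict feasibility.* Suppose that $t\notin U_f$. Separating the convex set of finite moment vectors from $\{y:y<v\}$ gives a nonzero $\xi\ge0$ with $\xi\cdot\mathbb E_\pi[\Phi]\ge\xi\cdot v$ for every $\pi$ with finite moments. Testing this on uniform pdfs shows that $\xi\cdot\Phi\ge\xi\cdot v$ a.e. But $\pi_\theta>0$ on $S$ and $\mathbb E_{\pi_\theta}[\xi\cdot\Phi]\le\xi\cdot v$. So $\xi\cdot\Phi$ is a.e. constant, contrary to (D.12). Thus $t\in U_f$, and the value function $H$ of Proposition B.1 is continuous at $v$.

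*Upper bound.* Let $\lambda=(\ell\nu,\mu)\ge0$. By (D.1) and (D.8),
$$\lambda\cdot\big(v-(P,Q)\big)=(\ell+\mu\cdot\theta)\,\bar s=\sigma\bar s=g(t).$$
Hence (A.1) gives, for every $\pi\in\Omega_f(u,t)$,
$$h(\pi)\le\ln Z+\lambda\cdot v-D(\pi\|\pi_\theta)=h(\pi_\theta)+g(t)-D(\pi\|\pi_\theta).\tag{D.14}$$

*Lower bound.* Let $l(i,j)$ be the step of round $j$ that uses the index $i$, and let $q_l$ be the uniform pdf on $A_l^*(\theta)$. For large $j$,
$$\pi^{(j)}:=\Big(1-\sum_i\frac{s_i}{R_{l(i,j)}}\Big)\pi_\theta+\sum_i\frac{s_i}{R_{l(i,j)}}\,q_{l(i,j)}$$
is a pdf. By (D.11), (D.13) and the concavity of $h$,
$$\mathbb E_{\pi^{(j)}}[\Phi]\to(w(P),t)\le v,\qquad\liminf_jh(\pi^{(j)})\ge h(\pi_\theta)+g(t).\tag{D.15}$$
So $H(v+\delta\mathbf 1)\ge h(\pi_\theta)+g(t)$ for every $\delta>0$. Continuity of $H$ and (D.14) now give
$$H(v)=\ln Z+\lambda\cdot v=h(\pi_\theta)+g(t).\tag{D.16}$$
By (D.14), every maximizing sequence converges to $\pi_\theta$ in $\mathcal L^1$. Thus $\pi_\theta$ is the center, and $\Delta_f(t)=g(t)$. ∎

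## Appendix E. Proofs of the corollaries

### 1) Proof of Corollary 3.3

By Theorem 3.1, the existence set $\bigcap_j\{t\in T:\Delta_f(t)<1/j\}$ is a $G_\delta$ set. Conversely, let $G=\bigcap_{j\ge1}O_j$ with each $O_j$ relatively open in $T$. The function
$$g=\frac K2\sum_{j\ge1}2^{-j}\,1_{T\setminus O_j}$$
is upper semicontinuous, takes values in $[0,K)$, and vanishes exactly on $G$. Apply Theorem 3.2. ∎

### 2) Proof of Corollary 3.4

Use the function $f$ and the notation of Appendix D.6. Since $m=1$, we have $I=\{1\}$ and $w(P)=u$, so $v=(P,Q)+\bar s\,(n_1,\theta)$.

Let $M$ be the convex set of moment vectors of pdfs with finite moments and finite entropy. We claim that $v$ is an interior point of $M$. Otherwise some $\xi\ne0$ satisfies $\xi\cdot y\ge\xi\cdot v$ for all $y\in M$, and hence $\xi\cdot\Phi\ge\xi\cdot v$ a.e. Then (D.11) gives $\xi\cdot(n_1,\theta)\ge0$, so $\mathbb E_{\pi_\theta}[\xi\cdot\Phi]\le\xi\cdot v$. This forces $\xi\cdot\Phi$ to be a.e. constant, contrary to (D.12).

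The value function of the equality problem is concave and finite on $M$, and so it is continuous at $v$. By (D.15) and (D.16), its value at $v$ is at least $H(v)$. It is clearly at most $H(v)$.

A maximizer of the equality problem is therefore a maxent pdf in $\Omega_f(u,t)$, so statement 1 implies statement 3. If $g(t)=0$, then $\bar s=0$ and $\pi_\theta$ has moment vector $v$, so statement 3 implies statement 2. Statement 2 implies statement 1 by (A.1). ∎

### 3) Proof of Corollary 3.5

Take $S=[1,\infty)$ and $\phi(y)=\ln y$. Then (A1)–(A3) hold, $\Lambda=(1,\infty)$, and $K=u$. Choose $g$ with zero set $G$ as in Appendix E.1, and let $f^\circ$ be the entire function constructed in Appendix D. Since $|\{y\ge1:\ln y\le R\}|\le e^R$, every escape vector is at least $1$, and so $\nu\le1$. Put $f(x):=f^\circ(1/x)$ for $0<x\le1$.

Fix $t\in T$ and the corresponding $\theta$. The substitution $x=1/y$ carries $\pi_\theta$ to
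$$\tilde\pi_\theta(x)=Z^{-1}\exp\{-(2-\ell\nu)\ln x-\mu\cdot f(x)\},\qquad 2-\ell\nu>0.$$
Let $\pi$ be a feasible pdf on $[0,1]$. If $\mathbb E_\pi[\ln X]=-\infty$, then $h(\pi)=-\infty$. This follows by integrating $-\pi\ln\pi\le q-\pi-\pi\ln q$ with $q(x)=1/(2\sqrt x)$. Otherwise, (A.1) and (D.16) give
$$h(\pi)\le H(v)-2u+(2-\ell\nu)\big(\mathbb E_\pi[\ln X]+u\big)-D(\pi\|\tilde\pi_\theta)\le H(v)-2u.\tag{E.1}$$

On the other hand, the substitution carries every pdf on $[1,\infty)$ with moment vector exactly $v$ to a feasible pdf on $[0,1]$, and it lowers the entropy by $2u$. By Corollary 3.4, the supremum on $[0,1]$ is therefore $H(v)-2u$, and it is attained if $g(t)=0$.

Conversely, by (E.1), a maximizer must equal $\tilde\pi_\theta$ and satisfy $\mathbb E[\ln X]=-u$. This means that $P=u$. Then $\bar s=0$ by (D.1), and $g(t)=0$. ∎
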